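# Black-Box Limits of Mixture Proportion Estimation Beyond Irreducibility

Claude

*Autonomous unpublished manuscript*

## Abstract

When irreducibility fails, a mixture proportion can still be recovered from a tight upper bound on the class posterior. The subsampling meta-algorithm of Zhu et al. (2023) uses such a bound to hand the problem to an existing estimator, whose rate it inherits. This guarantee needs the exact bound, although in applications the bound is estimated. We determine the cost of a relative error $\delta$ when the base estimator has complexity $V$. A direct estimator has error $O(\sqrt{V/n}+\delta)$. In contrast, every meta-algorithm whose calls to the base estimator have total size $T\le e^V$ has worst-case error $\Omega(\min\{1,\delta\sqrt{V/\log T}\})$, however much data it has. A one-call variant of subsampling attains the optimal error for every polynomial budget. Removing the amplification of $\delta$ therefore takes a budget exponential in $V$. For base estimators that satisfy an oracle inequality, a polynomial budget suffices, but nearly $V$ calls are still needed.

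## 1. Introduction

In mixture proportion estimation (MPE) one observes independent samples

$$X_H\sim H^n,\qquad X_F\sim F^n,\qquad F=(1-\kappa^*)G+\kappa^*H,$$

and wishes to estimate $\kappa^*$. No sample from $G$ is available. The problem arises in learning from positive and unlabeled data and in learning with label noise.

Most methods identify $\kappa^*$ through the irreducibility assumption of Blanchard et al. (2010). Zhu et al. (2023) replace it with knowledge of a function $\alpha$ that bounds the class posterior from above and is tight somewhere. Their meta-algorithm, SuMPE, keeps each $x\in X_F$ with probability $\alpha(x)$, runs an existing MPE method on the result, and rescales the answer. The existing method is a black box, and their Theorem 4.1 transfers its rate of convergence using only its error guarantee.

That theorem assumes that $\alpha$ is exact, yet $\alpha$ is estimated in all three of their applications. The natural improvement would be a meta-algorithm under which an error of size $\delta$ in $\alpha$ adds $O(\delta)$ to the final error.

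This work shows that no efficient meta-algorithm has this property, and finds the best possible error up to constants. Our lower bounds allow arbitrary computation on the data and adaptive calls on arbitrary inputs. The table below summarizes the results. Here $V$ is the VC dimension of the class of sets that the base method searches, $T$ is the total size of the calls, and errors are capped at 1.

| Access to the class | Worst-case error | Result |
|---|---|---|
| The class is known | $O(\sqrt{V/n}+\delta)$ | Prop. 2.4 |
| Method with the usual rate, $n\le T\le \mathrm{poly}(n)$ | $\Theta(\sqrt{V/n}+\delta\sqrt{V/\log n})$ | Cor. 4.2 |
| Method with an oracle inequality, $J$ calls | $\Omega(\delta\sqrt{V/J}/\log T)$ | Thm. 3.2 |
| The same, with $\mathrm{poly}(V,1/\delta)$ data and budget | $O(\delta)$ | Prop. 4.3 |

All proofs are in the appendix.

## 2. Problem Setup and Background

The sample space $\mathcal X$ is finite, and no bound depends on its size. We write $f,h$ for the mass functions of $F,H$, and $F(u)=\sum_x f(x)u(x)$. Throughout, $\mathcal A$ is a class of subsets of $\mathcal X$ whose VC dimension is at most the integer $V\ge1$. We assume $n,T\ge100$ and $0<\delta\le1/30$.

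### 2.1. Maximal Proportion and Base Methods

Methods designed for irreducibility estimate the maximal proportion (Blanchard et al., 2010)

$$\kappa(F|H)=\min_{x:\,h(x)>0} f(x)/h(x).$$

Call $S$ an *anchor set* of $(F,H)$ if $H(S)\ge1/4$ and $f=\kappa(F|H)\,h$ on $S$. Put

$$r_N=\sqrt{(V+\log N)/N},$$

and fix any constant $C_0\ge200$. Constants denoted $C$ depend at most on $C_0$.

**Definition 2.1.** A *base method* $\mathsf M$ maps two sequences of $N$ points, for any $N$, to a number in $[0,1]$. Suppose its inputs are drawn from $F^N$ and $H^N$.

(a) $\mathsf M$ is *regular* for $\mathcal A$ if, whenever $\mathcal A$ contains an anchor set of $(F,H)$, we have $|\mathsf M-\kappa(F|H)|\le C_0r_N$ with probability at least $1-1/N$.

(b) $\mathsf M$ is *agnostic* for $\mathcal A$ if, for all $(F,H)$, with probability at least $1-1/N$,

$$\kappa(F|H)\le \mathsf M\le\inf_{A\in\mathcal A}\frac{F(A)+C_0r_N/4}{H(A)}.$$

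Regularity is the type of guarantee proved by Scott (2015) and used by Zhu et al. (2023), with the dependence on $V$ made explicit. Every agnostic method is regular. The estimator of Blanchard et al. (2010), run on $\mathcal A$ with a sharp VC penalty, is agnostic for a suitable $C_0$.

### 2.2. Inexact Posterior Bounds

Let $\eta=\kappa^*h/f$ be the posterior probability of the component $H$, with $0/0=0$.

**Definition 2.2.** A *$\delta$-instance* for $\mathcal A$ consists of a mixture and a function $\widehat\alpha:\mathcal X\to[0,1]$ with $F(\widehat\alpha)\ge1/4$, such that some $\alpha:\mathcal X\to(0,1]$ satisfies:

(a) $\alpha\ge\eta$ everywhere, with equality on a set $S\in\mathcal A$ with $H(S)\ge1/4$;

(b) $H\big((\widehat\alpha/\alpha-1)^2\big)\le\delta^2$.

If $\widehat\alpha=\alpha$, then $S$ becomes an anchor set after subsampling. This is the setting of Theorem 4.1 of Zhu et al. (2023).

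### 2.3. Meta-Algorithms

**Definition 2.3.** A *meta-algorithm with budget $T$* is a randomized procedure that receives $X_F,X_H,\widehat\alpha,V,\delta$, makes calls to a base method, and returns an estimate $\widehat\kappa$. A call of size $N$ consists of any two sequences of $N$ points of $\mathcal X$, and may depend on earlier answers. The sizes sum to at most $T$. The procedure is not given $\mathcal A$ or a description of the base method.

Calls may repeat points, move points between the samples, or use points that were never observed. Thus the definition covers subsampling, regrouping, bootstrapping and boosting. The following standard estimate is the benchmark for a user who knows $\mathcal A$.

**Proposition 2.4.** *Let $\widehat F,\widehat H$ be the empirical distributions of $X_F,X_H$, and let*

$$\widehat\kappa=\min\Big\{1,\ \inf_{A\in\mathcal A:\ \widehat H(A)\ge1/8}\widehat F(\widehat\alpha 1_A)/\widehat H(A)\Big\}.$$

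*On every $\delta$-instance, $|\widehat\kappa-\kappa^*|\le C(\sqrt{V/n}+\delta)$ with probability at least $2/3$.*

## 3. A General Lower Bound

Our main result shows that a meta-algorithm cannot reach this benchmark.

**Theorem 3.1 (Lower Bound for Regular Methods).** *Let $T\le e^V$. There is a finite $\mathcal X$ such that, for every meta-algorithm with budget $T$, there are a class $\mathcal A$, a regular method and a $\delta$-instance for which*

$$\Pr\left(|\widehat\kappa-\kappa^*|\ge10^{-3}\min\left\{1,\ \sqrt{\frac{V}{\min(n,T)}}+\delta\sqrt{\frac V{\log T}}\right\}\right)>\frac13 .$$

*The instance satisfies $\alpha\le\widehat\alpha\le(1+\delta)\alpha$ everywhere. For every pair $(F,H)$, the base method is a consistent estimator of $\kappa(F|H)$ and an upper confidence bound of level $1-1/N$.*

For a fixed $K\ge1$ and small $\delta$, an error of $K\delta$ therefore requires $T\ge\exp(\Omega(V/K^2))$, even with unlimited data. This holds although $\widehat\alpha$ is a valid posterior upper bound and is uniformly accurate.

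An agnostic method tolerates a uniformly small error, since such an error barely changes any ratio. It is still vulnerable to an error concentrated on a small set.

**Theorem 3.2 (Lower Bound for Agnostic Methods).** *Let $1\le J\le V/\log^2T$. There is a finite $\mathcal X$ such that, for every meta-algorithm with budget $T$ and at most $J$ calls, there are a class $\mathcal A$, an agnostic method and a $\delta$-instance for which*

$$\Pr\left(|\widehat\kappa-\kappa^*|\ge10^{-3}\min\left\{1,\ \frac{\delta}{\log T}\sqrt{\frac VJ}\right\}\right)>\frac13 .$$

*In this instance $\widehat\alpha=\alpha$ outside a set of $H$-mass at most $\delta^2$.*

The base method in Theorem 3.2 has a conventional form. Like the estimator of Blanchard et al. (2010), it minimizes a penalized empirical ratio over several classes, with smaller penalties for simpler classes.

The idea behind Theorem 3.1 is as follows. The base method knows a hidden set $S$ and a hidden half $B$ of $S$ on which $\widehat\alpha$ is slightly wrong. Membership in $X_H$ changes the probability that a point lies in $S$ by $\epsilon$, the quantity to be estimated. It changes the conditional probability of $B$ by about $\delta$. The meta-algorithm knows nothing else about any point, so a call that displays the first effect also displays the second.

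A regular method must respond to the first effect only when it reaches about $\sqrt V$ standard errors. The second effect, at $\sqrt{\log T}$ standard errors, already shows that $S$ is not an anchor set, and then no response is required. If $\epsilon\ll\delta\sqrt{V/\log T}$, the method can therefore ignore $S$ on every call. The main technical work is to exclude calls that use heavily repeated points to cancel the second effect.

## 4. Diluted Subsampling MPE

### 4.1. Method

The lower bound suggests weakening the signal until the base method cannot detect the error in $\widehat\alpha$. We do this by mixing points of $X_H$ into the subsample.

**Algorithm 1 (Diluted SuMPE).**

1. Set $N=\lfloor\min(n,T)/8\rfloor$ and $\nu=\min\big\{\tfrac14,\ \tfrac1{8\delta}\sqrt{(\log N)/N}\big\}$.
2. Keep each $x\in X_F$ with probability $\widehat\alpha(x)$. Let $\widehat c$ be the fraction kept. If fewer than $N$ points are kept, return 0.
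3. Take the first $N$ kept points. Replace each, independently with probability $1-\nu$, by an unused point from the first half of $X_H$.
4. Call the base method on this sample and $N$ points from the second half of $X_H$. Let $\widehat\kappa_0$ be its answer.
5. Truncate $(\widehat\kappa_0-1+\nu)/\nu$ to $[0,1]$, multiply by $\widehat c$, and return the result.

**Theorem 4.1.** *For every regular method and every $\delta$-instance, Algorithm 1 satisfies*

$$\Pr\left(|\widehat\kappa-\kappa^*|\le C\left[r_N+\delta\sqrt{1+\frac V{\log N}}\right]\right)\ge1-4N^{-1/4}.$$

Let $\mathcal E$ be the smallest error that a meta-algorithm with budget $T$ can guarantee with probability $2/3$, in the worst case over sample spaces, classes, regular methods and $\delta$-instances. Theorems 3.1 and 4.1 together determine its order.

**Corollary 4.2.** *If $T\le\min(n^a,e^V)$, then, up to constants depending on $a$ and $C_0$,*

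$$\mathcal E\asymp\min\left\{1,\ \sqrt{\frac V{\min(n,T)}}+\delta\sqrt{\frac V{\log T}}\right\}.$$

Thus one call is as good as polynomially many for regular methods. For agnostic methods, further calls do help. The next statement follows from the reduction of learning to refutation by Kothari and Livni (2018).

**Proposition 4.3.** *There is a meta-algorithm with $n,T=\mathrm{poly}(V,1/\delta)$ whose error is at most $33\delta$ with probability at least $2/3$, for every agnostic method and every $\delta$-instance.*

### 4.2. Practical Scenarios

In the domain adaptation and underreporting scenarios of Zhu et al. (2023), $\widehat\alpha$ is a fitted regression function. Suppose its accuracy is $\delta\asymp\sqrt{V/n}$, the usual order for a model with $V$ parameters fitted to $n$ labeled examples.

The direct estimator is then consistent once $n\gg V$. By Corollary 4.2, a meta-algorithm that receives $\widehat\alpha$ and has a polynomial budget $T\ge n$ can guarantee only the order $\min\{1,V/\sqrt{n\log n}\}$. Up to a logarithm, using a regular method as a black box squares the required sample size.

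## 5. Limitations of Previous Work

**MPE beyond irreducibility.** Yao et al. (2022) and Zhu et al. (2023) proposed meta-algorithms that wrap an existing estimator. Corollary 3.3 of Zhu et al. controls the population bias for a valid but loose bound, and their finite-sample rate requires a tight one. Theorem 3.1 shows that a small population bias does not yield a comparable finite-sample black-box guarantee. Hirose et al. (2026) identify $\kappa^*$ through conditional independence and estimate it directly. We know of no earlier lower bound for MPE meta-algorithms.

**Black-box reductions in learning.** Hopkins et al. (2022) reduce agnostic learning to realizable learning with exponentially many calls. Vadhan (2017) and Kothari and Livni (2018) obtain learners from refutation algorithms. Daskalakis and Golowich (2024) and Okoroafor (2026) study oracles that solve empirical problems on arbitrary inputs. A regular method is a weaker resource, since it returns one number and promises accuracy only on i.i.d. data with an exact anchor set.

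Several of our tools are known. Hiding a random concept inside an oracle is standard in lower bounds for boosting (Freund, 1995). Counting transcripts is used in adaptive data analysis (Dwork et al., 2015). Lemma A.2 is a dual form of the upper tail bound of Montgomery-Smith (1990).

## 6. Conclusion

An error in the acceptance function is amplified by a factor of order $\sqrt{V/\log T}$ when a regular MPE method is used as a black box. Dilution attains this factor for polynomial budgets, and no meta-algorithm improves on it.

These are worst-case statements over base methods, and they do not assert that a particular implementation behaves this way. They also do not cover procedures that reuse the labeled data behind $\widehat\alpha$. For agnostic methods, Theorems 3.2 and 4.1 differ by a factor $\sqrt{J\log T}$, and the exact dependence on $J$ remains open.

## A. Proofs

We identify functions and measures on $\mathcal X$ with vectors. The inner product $\langle\cdot,\cdot\rangle$ and the norm $\|\cdot\|$ are the unnormalized Euclidean ones.

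### A.1. Proof of Proposition 2.4

We have $\widehat\alpha f\ge(\widehat\alpha/\alpha)\kappa^*h$, with equality on $S$, and $H(|\widehat\alpha/\alpha-1|)\le\delta$. Hence, for all $u\in[0,1]^{\mathcal X}$,

$$F(\widehat\alpha u)\ge\kappa^*H(u)-\delta,\qquad F(\widehat\alpha1_S)\le\kappa^*H(S)+\delta.\tag{1}$$

Apply the VC bound and the contraction principle (Boucheron et al., 2005, Section 3). With probability at least $2/3$, all of $\widehat H(A)$ and $\widehat F(\widehat\alpha1_A)$, $A\in\mathcal A$, are within $\Delta=C\sqrt{V/n}$ of their means.

If $\Delta>1/8$, the claim is trivial. Otherwise $S$ is feasible in the infimum. By (1), every feasible ratio is at least $\kappa^*-8(2\Delta+\delta)$, and the ratio of $S$ is at most $\kappa^*+8(2\Delta+\delta)$. ∎

### A.2. Preliminaries for the Lower Bounds

**Lemma A.1.** *Let $\widehat Q$ be the empirical distribution of $N$ independent draws from $Q$, and let $R\ge1$. Suppose that $\mathcal G\subseteq[0,1]^{\mathcal X}$ is a singleton, or that each of its elements is within distance $R$ of a constant vector. With probability at least $1-\beta$,*

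$$\sup_{u\in\mathcal G}|\widehat Q(u)-Q(u)|\le\big(R+\sqrt{\log(1/\beta)}\big)/\sqrt N.$$

*Proof.* The vector $\widehat Q-Q$ is orthogonal to constants, and $\mathbb E\|\widehat Q-Q\|^2\le1/N$. So in the second case the supremum has mean at most $R/\sqrt N$. For a singleton this follows from the variance. McDiarmid's inequality completes the proof. ∎

**Lemma A.2.** *Let $\xi\in[0,1]^I$ have independent coordinates and mean $m$. Fix $w\in\mathbb R^I$ and $L>0$. Let $v$ maximize $\langle w,\cdot\rangle$ over the points of $[0,1]^I$ within distance $\sqrt L$ of $m$. Then*

$$\Pr(\langle w,\xi\rangle>\langle w,v\rangle)\le e^{-2L}.$$

*Proof.* The set $\{z\in[0,1]^I:\langle w,z\rangle>\langle w,v\rangle\}$ is convex and has distance at least $\sqrt L$ from $m$. If it is nonempty, projecting $m$ onto its closure gives a unit vector $a$ with $\langle a,z-m\rangle\ge\sqrt L$ on the set. Apply Hoeffding's inequality to $\langle a,\xi-m\rangle$. ∎

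**The random instance.** Let $|\mathcal X|=D$. Each point has type 0, 1 or 2. Let $S$ be the set of points of type 1 or 2, and let $B$ be the set of points of type 2. For parameters $\epsilon,p,p'$, define two laws on types and their likelihood ratio:

$$\pi=(\tfrac12,\ \tfrac12-p,\ p),\qquad\pi'=(\tfrac12-\epsilon,\ \tfrac12+\epsilon-p',\ p'),\qquad\ell_j=\pi'_j/\pi_j.$$

We will use two values $\epsilon\in\{\epsilon_0/2,\epsilon_0\}$, and parameters for which

$$1\le\ell_1\le\tfrac32,\qquad0<\ell_2\le\tfrac32,\qquad\ell_1|_{\epsilon=\epsilon_0}-\ell_1|_{\epsilon=\epsilon_0/2}\ge\epsilon_0.\tag{2}$$

Draw the types independently from $\pi$. Let $F$ be uniform, and put $\eta(x)=\ell_j/(2\ell_1)\le3/4$ at points of type $j$. This defines a mixture with $\kappa^*=F(\eta)$ and $h=\eta f/\kappa^*$.

Set $\widehat\alpha\equiv1/2$. Let $\alpha=\eta$ on $S$ and $\alpha=1/2$ elsewhere. Then $\alpha\ge\eta$, and $\widehat\alpha/\alpha$ equals $\ell_1/\ell_2$ on $B$ and 1 elsewhere. Let $\mathcal A$ consist of $S$ and all sets with fewer than $V$ points. Its VC dimension is at most $V$. As $D\to\infty$, in probability,

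$$\kappa^*\to\bar\kappa:=1/(2\ell_1),\qquad H(S)\to\tfrac12+\epsilon,\qquad H(B)\to p'.\tag{3}$$

**The ideal experiment.** Draw the $2n$ data points uniformly without replacement. Then draw the types independently, from $\pi'$ on $X_H$ and from $\pi$ elsewhere. The data have the same law for both values of $\epsilon$. If $y$ is the indicator of $X_H$, then given the data,

$$\mathbb E\,1_S=\tfrac12+\epsilon y,\qquad\mathbb E\,1_B=p+(p'-p)y.\tag{4}$$

**Lemma A.3.** *Assume (2), and let $D$ be sufficiently large in terms of $n$ and the parameters. Let the base method be determined by $(S,B)$. Suppose that in the ideal experiment, for both values of $\epsilon$, the output equals a variable $\Theta$ with probability at least $0.95$, where the law of $\Theta$ does not depend on $\epsilon$. Then there are a value of $\epsilon$ and a fixed pair $(S,B)$, with $H(S)\ge1/4$ and $H(B)\le4p'/3$, such that*

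$$\Pr(|\widehat\kappa-\kappa^*|\ge\epsilon_0/10)>1/3.$$

*Proof.* On distinct data points, the ratio of the true joint law of types and data to the ideal one is

$$(\bar\kappa/\kappa^*)^n\prod_{i=0}^{2n-1}(1-i/D).$$

This tends to 1 in ideal probability, so the total variation distance tends to 0.

By (2), the two values of $\bar\kappa$ differ by at least $2\epsilon_0/9$. For one of them, $|\Theta-\bar\kappa|\ge\epsilon_0/9$ has probability at least $1/2$. By (3), in the true experiment the error is at least $\epsilon_0/10$ and both mass conditions hold with probability at least $0.45-o(1)$. The $o(1)$ term does not depend on the meta-algorithm. Averaging over $(S,B)$ gives the claim. ∎

**The form of the base methods.** For a call of size $N$ with empirical distributions $\widehat F,\widehat H$, put

$$w_t=t\widehat H-\widehat F,\qquad t\in\{0,1/N,\dots,1\}.$$

Each of our methods is a list of rules that reject grid points $t$. It returns the smallest rejected point, or 1 if there is none. Let $\lambda_N=10r_N$. Let $\mathcal U$ be the set of $u\in[0,1]^{\mathcal X}$ within distance $2\sqrt V$ of a constant vector. Both methods contain the following rule, which does not depend on $(S,B)$.

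> **Rule U.** Reject $t$ if $\langle w_t,u\rangle>\lambda_N$ for some $u\in\mathcal U$.

Both theorems assume $V\ge3$. Suppose the inputs are i.i.d. from an arbitrary pair $(F,H)$, and apply Lemma A.1 four times with $\beta=1/(8N)$. With probability at least $1-1/(2N)$,

$$|\widehat F(u)-F(u)|,\ |\widehat H(u)-H(u)|\le0.4\lambda_N\quad\text{for all }u\in\mathcal U\cup\{1_S\}.\tag{5}$$

On this event Rule U rejects no $t\le\kappa(F|H)$. It rejects $t$ whenever $tH(A)-F(A)\ge2\lambda_N$ for some $A$ with $|A|<V$, because then $1_A\in\mathcal U$.

### A.3. Proof of Theorem 3.1

**Parameters.** Let $L=\log T$, so that $3\le L\le V$. Put $\rho=\delta/5$ and

$$\epsilon_0=\min\left\{\frac18,\ \max\left(\sqrt{\frac V{2\min(n,T)}},\ \frac\delta{50}\sqrt{\frac VL}\right)\right\},\qquad p=\frac14,\qquad p'=\Big(\frac12+\epsilon\Big)\Big(\frac12-\rho\Big).$$

Then $\ell_1=(1+2\epsilon)(1+2\rho)$ and $\ell_2=(1+2\epsilon)(1-2\rho)$. So (2) holds, and $1\le\ell_1/\ell_2\le1+\delta$. We obtain a $\delta$-instance whenever $H(S)\ge1/4$.

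**The base method.** Let $\tau_N=10\sqrt{(L+\log N)/N}\le\lambda_N$. Let $\mathcal W$ consist of $1_S$, $1_B$, and all $u\in[0,1]^{\mathcal X}$ that vanish outside $S$ and have $\|u\|\le\sqrt L$. Call a grid point $s$ *flat* if $|\langle w_s,u\rangle|\le\tau_N$ for all $u\in\mathcal W$. The method $\mathsf M$ uses Rule U and the following rule.

> **Rule F.** Reject $t$ if some flat $s$ satisfies $(t-s)\widehat H(S)>4\lambda_N$.

A rejection by Rule F implies

$$\langle w_t,1_S\rangle>4\lambda_N-\tau_N\ge3\lambda_N.\tag{6}$$

**The method is regular.** Take i.i.d. inputs from any $(F,H)$ and write $\kappa=\kappa(F|H)$. Apply Lemma A.1 with $\beta=1/(8N)$ to both samples and to the four classes $\mathcal U$, $\{1_S\}$, $\{1_B\}$ and the rest of $\mathcal W$. With probability at least $1-1/N$, (5) holds and both empirical distributions are accurate to $0.4\tau_N$ on $\mathcal W$. We work on this event.

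For $t\le\kappa$ we have $\langle w_t,1_S\rangle\le0.8\lambda_N$. By (6), neither rule rejects $t$, so $\mathsf M\ge\kappa$. Rule U, applied to a single point minimizing $f/h$, then gives consistency.

Suppose $\mathcal A$ contains an anchor set. We show that $\mathsf M\le\kappa+20\lambda_N=\kappa+200r_N$. This is trivial unless $\lambda_N\le1/20$. There are two cases.

- If the anchor set has fewer than $V$ points, Rule U rejects every $t\ge\kappa+8\lambda_N$.
- If the anchor set is $S$, then $F(u)=\kappa H(u)$ for all $u\in\mathcal W$. So $s=\lfloor N\kappa\rfloor/N$ is flat, because $0.8\tau_N+1/N\le\tau_N$. Since $\widehat H(S)\ge0.23$, Rule F rejects every $t\ge\kappa+18\lambda_N$.

The grid spacing is at most $\lambda_N$, so the bound follows.

**Simulation.** In the ideal experiment, run the meta-algorithm with answers given by Rule U alone, and call its output $\Theta$. The law of $\Theta$ does not depend on $\epsilon$.

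Condition on the data and the algorithm's coins. The calls in this run are then fixed, and they determine at most $2T$ vectors $w_t$. We show that, except with probability $4Te^{-2L}\le0.04$, every point rejected by Rule F in these calls is also rejected by Rule U. By induction over the calls, the run with $\mathsf M$ then coincides with the simulated run. By the choice of $\epsilon_0$, one of two cases applies.

*Case 1: $\epsilon\le\sqrt{V/(2\min(n,T))}$.* Let $I$ be the set of points in a call. It contains at most $\min(n,2T)$ points of $X_H$. For each $w_t$, apply Lemma A.2 to $1_S$ restricted to $I$, and extend the resulting $v$ by $1/2$ outside $I$. By (4),

$$\|v-\tfrac12\|\le\sqrt L+\epsilon\sqrt{\min(n,2T)}\le2\sqrt V,$$

so $v\in\mathcal U$. Outside the failure events, $\langle w_t,v\rangle\ge\langle w_t,1_S\rangle$. Hence (6) triggers Rule U.

*Case 2: $\epsilon\le(\delta/50)\sqrt{V/L}$.* Let $\theta=2\epsilon/(1+2\epsilon)\le1/4$ and $\psi=1_S(1-\theta y)$. By (4), $\psi$ has independent coordinates, each of mean $1/2$. Given $S$, the vector $1_B$ has independent coordinates and mean $1_S(\frac12-\rho y)$.

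For each $w_t$, apply Lemma A.2 to $\psi$, and also to $1_B$ with $I=S$, conditionally on $S$. Outside the failure events, for all calls and all $t$,

$$\langle w_t,\psi\rangle\le\max_{u\in\mathcal U}\langle w_t,u\rangle,\tag{7}$$

$$\langle w_t,1_B\rangle\le\langle w_t,\ 1_S(\tfrac12-\rho y)+z_t\rangle.\tag{8}$$

Here $z_t$ vanishes outside $S$, has entries in $[-1,1]$, and satisfies $\|z_t\|\le\sqrt L$.

Suppose Rule F rejects $t$ using the flat point $s$. The positive and negative parts of $z_s$ lie in $\mathcal W$. So (8) and flatness give

$$\rho\langle w_s,1_Sy\rangle\le\tfrac12\langle w_s,1_S\rangle-\langle w_s,1_B\rangle+\langle w_s,z_s\rangle\le3.5\,\tau_N.$$

Since $N\le T$, we have $\tau_N\le\lambda_N\sqrt{2L/V}$. Therefore

$$\theta\langle w_s,1_Sy\rangle\le35\,\epsilon\tau_N/\delta\le\lambda_N.$$

Using $\psi\ge\frac341_S$, we obtain

$$\langle w_t,\psi\rangle=\langle w_s,1_S\rangle-\theta\langle w_s,1_Sy\rangle+(t-s)\widehat H(\psi)>-\lambda_N-\lambda_N+3\lambda_N=\lambda_N.$$

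By (7), Rule U rejects $t$.

In both cases Lemma A.3 gives an error of at least $\epsilon_0/10$, which is at least the stated bound. ∎

### A.4. Proof of Theorem 3.2

**Parameters.** Let $L=3J\log T\le V$ and

$$\epsilon_0=\frac1{60}\min\left\{1,\frac\delta{\log T}\sqrt{\frac VJ}\right\},\qquad p=\frac{\delta^2}2,\qquad p'=\frac{3p}2.$$

Then $\epsilon_0\ge\delta/60\ge p$, $\ell_1=1+(2\epsilon-p)/(1-2p)$ and $\ell_2=3/2$. So (2) holds. The pair supplied by Lemma A.3 has $H(B)\le\delta^2$, and $|\widehat\alpha/\alpha-1|\le1/3$ on $B$. It therefore gives a $\delta$-instance. In the ideal experiment, the joint law of the data and $B$ does not depend on $\epsilon$.

**The base method.** Put $d=\lceil19L\rceil$, $\widehat m=\widehat F+\widehat H$, and

$$\mathcal B=\{A\subseteq B:|B\setminus A|\le d\},\qquad\mu_N=\frac{d\log(2N+1)+\log(32N)}N.$$

The method $\mathsf M$ uses Rule U and two further rules.

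> **Rule S.** Reject $t$ if $\langle w_t,1_S\rangle>3\lambda_N$.
>
> **Rule B.** Reject $t$ if $\langle w_t,1_A\rangle>4\sqrt{\mu_N\widehat m(A)}+4\mu_N$ for some $A\in\mathcal B$.

**The method is agnostic.** The class $\mathcal B$ has VC dimension at most $d$. For i.i.d. inputs, the relative deviation bounds (Boucheron et al., 2005, Theorem 5.1) show that, with probability at least $1-1/(4N)$, all $A\in\mathcal B$ satisfy

$$\widehat H(A)-H(A)\le2\sqrt{\mu_N\widehat H(A)},\qquad F(A)-\widehat F(A)\le2\sqrt{\mu_NF(A)}.$$

The second inequality implies $F(A)-\widehat F(A)\le2\sqrt{\mu_N\widehat F(A)}+4\mu_N$. On this event and (5), no rule rejects any $t\le\kappa(F|H)$.

For $A\in\mathcal A$, every $t$ with $tH(A)-F(A)\ge4\lambda_N$ is rejected by Rule U or Rule S. Allowing for the grid, $\mathsf M\le(F(A)+5\lambda_N)/H(A)$. Finally, $5\lambda_N\le C_0r_N/4$.

**Claim.** *In the ideal experiment, fix the data, a call of size $N\le T$, and a grid point $t$. Except with probability $4e^{-L}$, if Rule S rejects $t$, then so does Rule U or Rule B.*

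*Proof of the claim.* Write $w=w_t$, $b=\mathbb E1_B=p(1+y/2)$ and $K=2\epsilon/p$. By (4),

$$0\le Kb\le3\epsilon,\qquad\mathbb E1_S-Kb\equiv\tfrac12-2\epsilon.\tag{9}$$

Let $k=\lceil L/p\rceil$, so that $L\le kp\le2L$, and take $D\ge k$. We define three objects, none of which depends on the types.

- Let $v$ be the vector given by Lemma A.2 for $\xi=1_S$, and let $Z=\{x:v(x)<1/4\}$. Then $|Z|\le16L\le k/2$.
- Let $R$ be the union of $Z$, the $k$ points with the largest $|w|$, and the $k$ points with the largest $\widehat m$. Then $|R|\le3k$, and $\widehat m(x)\le2/k$ outside $R$.
- Let $\omega$ be the $k$-th largest value of $|w|$, and let $w'$ be $w$ clipped to $[-\omega,\omega]$. Then $w'=w$ outside $R$, and $\|w'\|\ge\omega\sqrt k$.

Put $A=B\setminus R$. Each of the following fails with probability at most $e^{-L}$:

(i) $\langle w,1_S\rangle\le\langle w,v\rangle$;

(ii) $|B\cap R|\le19L$, so that $A\in\mathcal B$;

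(iii) $\widehat m(A)\le8p$;

(iv) $\langle w,b1_{R^c}\rangle\le\langle w,1_A\rangle+3p\sqrt k\,\|w'\|$.

Statement (i) is Lemma A.2. A sum $X$ of independent $[0,1]$-valued variables has $\mathbb Ee^X\le e^{2\mathbb EX}$, so $\Pr(X>2\mathbb EX+L)\le e^{-L}$. For (ii), take $X=|B\cap R|$, whose mean is at most $9L$. For (iii), take $X=k\widehat m(A)/2$, whose mean is at most $3kp/2$. For (iv), Bernstein's inequality bounds the deviation by

$$\sqrt{3pL}\,\|w'\|+\tfrac23\omega L\le3p\sqrt k\,\|w'\|.$$

We now construct a test vector for Rule U. Let $z=12\epsilon\sqrt k\,w'1_{Z^c}/\|w'\|$, with $z=0$ if $w'=0$. Since $\|w'1_Z\|^2\le k\omega^2/2\le\|w'\|^2/2$,

$$\|z\|_\infty\le12\epsilon,\qquad\|z\|\le12\epsilon\sqrt k,\qquad\langle w,z\rangle\ge6\epsilon\sqrt k\,\|w'\|.$$

Set $u=v-Kb1_{R^c}+z$. On $Z$ we have $u=v$. Outside $Z$ we have $u\ge1/4-15\epsilon\ge0$. Thus $0\le u\le2$. By (9),

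$$\|u-(\tfrac12-2\epsilon)\|=\|(v-\mathbb E1_S)+Kb1_R+z\|\le\sqrt L+18\epsilon\sqrt k\le4\sqrt V,$$

where the last step uses $k\le12J(\log T)/\delta^2$. Hence $u/2\in\mathcal U$. Combining (i), (iv) and the lower bound on $\langle w,z\rangle$ gives

$$\langle w,1_S\rangle\le\langle w,u\rangle+K\langle w,b1_{R^c}\rangle-\langle w,z\rangle\le\langle w,u\rangle+K\langle w,1_A\rangle.\tag{10}$$

Suppose that neither Rule U nor Rule B rejects $t$. Then $\langle w,u\rangle\le2\lambda_N$. Also $\langle w,1_A\rangle\le16\sqrt{p\mu_N}$. When $\mu_N\le p$ this follows from (ii), (iii) and Rule B. When $\mu_N>p$ it follows from $\langle w,1_A\rangle\le\widehat m(A)\le8p$.

Since $N\mu_N\le42L\log T=126J\log^2T$,

$$K\langle w,1_A\rangle\le32\epsilon\sqrt{\mu_N/p}\le\frac{32\sqrt{252}}{60}\sqrt{V/N}\le\lambda_N.$$

By (10), $\langle w,1_S\rangle\le3\lambda_N$, so Rule S does not reject $t$. This proves the claim.

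**Simulation.** Fix the data and the algorithm's coins. The meta-algorithm is then a decision tree of depth at most $J$, with at most $T+1$ possible answers to each call. The whole tree contains at most $2(T+1)^J$ pairs of a call and a grid point.

By the claim, Rule S is redundant at all of these pairs, except with probability $8(T+1)^JT^{-3J}<0.05$. On that event the output equals the output $\Theta$ obtained with Rules U and B alone. The variable $\Theta$ depends only on the data, the coins and $B$, so its law does not depend on $\epsilon$. Lemma A.3 completes the proof. ∎

### A.5. Proof of Theorem 4.1

Let $c=F(\widehat\alpha)\ge1/4$. By Hoeffding's inequality, at least $N$ points are kept and $|\widehat c-c|\le r_N$, except with probability $e^{-N/4}+2N^{-2}$.

For the analysis, extend $X_F$ to an infinite i.i.d. sequence, so that $N$ points are always kept. The first input of the call is then i.i.d. with mass function

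$$f_\nu=\nu\widehat\alpha f/c+(1-\nu)h,$$

and is independent of the second. We compare it with a distribution that has an exact anchor set.

Let $W=S\cup\{\widehat\alpha<\eta\}$. Put $\phi=\kappa^*(\widehat\alpha/\eta-1)$ on $W$ and $\phi=0$ elsewhere. Since $\eta\le\alpha$ with equality on $S$, we have $|\phi|\le|\widehat\alpha/\alpha-1|$, and so $H(\phi^2)\le\delta^2$. Moreover $\widehat\alpha f-\phi h\ge\kappa^*h$, with equality on $W$. Define

$$f^\circ=f_\nu-\frac\nu c\big(\phi-H(\phi)\big)h,\qquad\kappa^\circ=1-\nu+\frac\nu c\big(\kappa^*+H(\phi)\big)\ge\frac12.$$

Then $f^\circ$ sums to 1, and $f^\circ\ge\kappa^\circ h$ with equality on $S$. So $f^\circ$ defines a distribution $F^\circ$ with $\kappa(F^\circ|H)=\kappa^\circ$ and anchor set $S$. Furthermore,

$$\chi^2(F_\nu\,\|\,F^\circ)\le\frac{\nu^2H(\phi^2)}{c^2\kappa^\circ}\le32\nu^2\delta^2\le\frac{\log N}{2N}.$$

Under $(F^\circ,H)$, the event $|\widehat\kappa_0-\kappa^\circ|>C_0r_N$ has probability at most $1/N$. By the Cauchy–Schwarz inequality, its probability under $(F_\nu,H)$ is at most

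$$\big(N^{-1}(1+\chi^2)^N\big)^{1/2}\le N^{-1/4}.$$

Outside this event,

$$\left|c\,\frac{\widehat\kappa_0-1+\nu}\nu-\kappa^*\right|\le\delta+\frac{C_0r_N}\nu.$$

Truncation preserves this bound, because $0\le\kappa^*\le c+\delta$ by (1). Replacing $c$ by $\widehat c$ adds at most $r_N$. Finally, $r_N/\nu\le4r_N+8\delta\sqrt{1+V/\log N}$. ∎

### A.6. Proof of Corollary 4.2

Theorem 3.1 gives the lower bound. For the upper bound, $N\asymp\min(n,T)$, and $T\le n^a$ gives $\log N\asymp\log T\le V$. If $N\ge12^4$, apply Theorem 4.1. Otherwise the claimed order is bounded below by a constant, and the upper bound is trivial. ∎

### A.7. Proof of Proposition 4.3

We use the "Learning by Refutation" lemma of Kothari and Livni (2018). Fix a marginal on a finite domain and a class of $\pm1$-valued functions. Suppose that a test on $m$ labeled examples distinguishes the following two cases, each with probability at least $2/3$:

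- the labels are independent uniform signs;
- the labels have correlation at least $\delta$ with some function in the class.

Then a procedure that uses the test as a subroutine outputs, with probability at least $3/4$, a possibly randomized classifier whose error is within $2\delta$ of the best in the class. Training and evaluating the classifier take $\mathrm{poly}(m,1/\delta)$ examples and runs of the test.

**The test.** Use the class $\{2\cdot1_A-1:A\in\mathcal A\}$. Report correlation if the mean label exceeds $\delta/4$ in absolute value. Otherwise call $\mathsf M$ on $N=\lfloor m/4\rfloor$ negative and $N$ positive examples, and report correlation if its answer is below 1.

Let $P_-$ and $P_+$ be the class-conditional laws. With uniform labels $P_-=P_+$, so $\mathsf M=1$ with probability at least $1-1/N$. With correlation at least $\delta$, either the expected label exceeds $\delta/2$ in absolute value, or $P_+(A)-P_-(A)\ge\delta/2$ for some $A\in\mathcal A$. In the latter case $\mathsf M<1$ with probability at least $1-1/N$, once $C_0r_N<2\delta$. So the test succeeds with $m=\mathrm{poly}(V,1/\delta)$.

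**The estimator.** For each multiple $t\in[0,1]$ of $\delta$, generate examples as follows. With probability $1/2$, draw $x\sim H$ and a sign with mean $t$. Otherwise draw $x\sim F$ and a sign with mean $-\widehat\alpha(x)$. A classifier that predicts $+1$ with probability $u(x)$ has error equal to a constant minus $\Delta_t(u)/2$, where

$$\Delta_t(u)=tH(u)-F(\widehat\alpha u).$$

Run the learner $O(\log(1/\delta))$ times. Estimate $\Delta_t$ for each output to within $\delta$ on fresh data, and let $\widehat\Delta_t$ be the largest estimate. By (1), with probability at least $2/3$, simultaneously for all $t$,

$$\widehat\Delta_t\le2\delta\quad\text{if }t\le\kappa^*,\qquad\quad\widehat\Delta_t\ge\Delta_t(1_S)-5\delta\ge\frac{t-\kappa^*}4-6\delta\quad\text{if }t\ge\kappa^*.$$

Return the smallest $t$ with $\widehat\Delta_t>2\delta$, or 1 if there is none. The output lies in $[\kappa^*,\kappa^*+33\delta]$. ∎
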